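# A short proof of the logarithmic convergence rate of the quasi-Monte Carlo search for extremum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhomirov proved that a quasi-Monte Carlo search in shrinking balls locates the minimum point of a nondegenerate function on a torus to accuracy $\varepsilon$ with $O(|\ln\varepsilon|)$ evaluations, provided the size of each grid is bounded in terms of the ratio of the radius to the required dispersion. We give a shorter proof, for the same algorithms and with the same constants. It shows that the search selects the same points as an exhaustive search over grids covering the whole space.

## 1. Introduction

Let a function $f$ on the $d$-dimensional torus have minimum point $x_*$. We want to find a point within distance $\varepsilon$ of $x_*$, and we measure the cost by the number of evaluations of $f$.

For sufficiently regular functions, local methods need $O(|\ln\varepsilon|)$ steps [1], whereas estimates for stochastic global methods are usually powers of $1/\varepsilon$ [2]. For nondegenerate functions, suitable Markov random searches attain the orders $\ln^2\varepsilon$ and $|\ln\varepsilon|\ln|\ln\varepsilon|$ [3, 4]. Symmetric Markov searches cannot do better than $|\ln\varepsilon|$ [5]. Geometric convergence is also known, under their own regularity assumptions, for the low-dispersion evolution strategies of Auger, Jebalia and Teytaud [6] and for the tree search of Munos [7].

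Error estimates for grid search in terms of dispersion are classical [8, 9]. The localization of such a search to shrinking balls was studied by Niederreiter and Peart [10]. Tikhomirov [11] (see also [12]) proved the estimate $O(|\ln\varepsilon|)$ for a method of this kind and for nondegenerate functions, both with and without a priori information about $f$. Theorems 1–3 below are his, as are the algorithms, the sets $M_r$ and the function $V$. We know of no proof of these theorems other than that in [11].

That proof is elementary. It follows the search by induction, showing through a chain of inclusions that each new ball still contains the next target set. It then estimates the costs of the first and the later steps separately, once for each of the two algorithms.

We instead extend every grid to the whole space. The accuracy of each step is then immediate and does not depend on the earlier steps. The triangle inequality shows that the added points are never selected, so they can be dropped. Both cost estimates follow from a single identity for the radii. No result from the literature is used in the proofs.

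Two ideas are borrowed. Lemma 1 is the closing observation of Tikhomirov's induction step, applied to the whole space. The principle that optima on successive grids are close, so that each can be found by a small search around its predecessor, is the proximity-scaling method used by Hochbaum and Shanthikumar [13] in separable convex optimization.

## 2. Optimization Space

Let $X=(0,1]^d$. Fix $1\le p\le\infty$, and let $\rho(x,y)$ be the $\ell_p$-norm of the vector with coordinates $\min\{|x_k-y_k|,\,1-|x_k-y_k|\}$. Write $\Gamma$ for the diameter of $X$, and $B_r(x)$ for the closed ball with centre $x$ and radius $r$. Thus $B_\Gamma(x)=X$.

A *grid* in a nonempty set $A\subset X$ is a nonempty finite list $Q$ of points of $A$. Its *dispersion* in $A$ is
$$\sigma(Q,A)=\sup_{y\in A}\min_{x\in Q}\rho(x,y).$$
Every such $A$ has a grid of dispersion at most any given $t>0$. To obtain one, cut $X$ into finitely many cubes of diameter at most $t$, and take a point of $A$ from each cube that meets $A$.

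## 3. Objective Function

Let $f:X\to\mathbb R$ have minimum point $x_*$. A *best point* of a grid is one at which $f$ takes its least value on that grid. The standing conditions of [11] (measurability, continuity at $x_*$, and uniqueness and separation of the minimum) need not be imposed separately. All hypotheses on $f$ are expressed through the function $V$ defined next.

## 4. Search Objective

The search aims to enter $M_\varepsilon$, where
$$M_r=\{x\in B_r(x_*):\ f(x)<f(y)\ \text{ for all } y\notin B_r(x_*)\}.$$
These sets grow with $r$, and
$$x\in M_r,\quad f(x')\le f(x)\quad\Longrightarrow\quad x'\in M_r. \tag{1}$$
Indeed, such an $x'$ has a smaller value than every point outside $B_r(x_*)$, so it is not one of those points.

For $0<r<\Gamma$, let $V(r)$ be the supremum of the radii of the balls contained in $M_r$, or $0$ if there are none. Since $M_r\ne X$, we have $V(r)\le\Gamma$. The function $f$ is *nondegenerate* if $\liminf_{r\to0}V(r)/r>0$. As $V$ is nondecreasing, this is equivalent to
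$$\theta:=\inf_{0<r<\Gamma}V(r)/r>0 .$$

## 5. Quasi-Monte Carlo Search in Shrinking Balls

Fix any rule that assigns to $x\in X$ and $a,t\in(0,\Gamma]$ a grid $Q(x,a,t)$ in $B_a(x)$ of dispersion at most $t$. For the cost estimates we assume, as in [11], that
$$|Q(x,a,t)|\le\nu(a/t)\quad\text{for some nondecreasing function }\nu. \tag{2}$$

The algorithm has radii $a_1=\Gamma,a_2,\dots,a_m$ and tolerances $t_1,\dots,t_m$ as its parameters. An arbitrary fixed point $\xi_0$ serves as the centre of the first ball, which is all of $X$.

**Algorithm 1.** For $i=1,\dots,m$, perform the following.

*Step 1.* Form the list $Q(\xi_{i-1},a_i,t_i)$ and evaluate $f$ on it.

*Step 2.* If $i\ge2$, append $\xi_{i-1}$ to the list. If $i=1$, append the result of a previous run, if one is supplied.

*Step 3.* Let $\xi_i$ be the last of the best points in the list.

The value at an appended point is already known, so only the points in Step 1 contribute to the cost.

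**Lemma 1.** *If $G$ is a grid in $X$ with $\sigma(G,X)<V(r)$, then every best point of $G$ lies in $M_r$.*

**Proof.** The set $M_r$ contains a ball of radius greater than $\sigma(G,X)$, and hence a point of $G$. Now apply (1). ∎

**Theorem 1.** *Let $r_1,\dots,r_m\in(0,\Gamma)$. Suppose that $0<t_i<V(r_i)$ for all $i$, and that $a_i=\min\{r_{i-1}+r_i,\Gamma\}$ for $i\ge2$. Then Algorithm 1 gives $\xi_i\in M_{r_i}$ for $1\le i\le m$. In particular, $\xi_m\in M_\varepsilon$ if $r_m\le\varepsilon$.*

**Proof.** Let $z_0=\xi_0,z_1,\dots,z_m$ be produced by Algorithm 1 with one change: if the complement of the ball $B_{a_i}(z_{i-1})$ is nonempty, add to the $i$-th list a grid of dispersion at most $t_i$ in that complement. Wherever the ball lies, the list now has dispersion at most $t_i$ in $X$. By Lemma 1, all its best points lie in $M_{r_i}\subset B_{r_i}(x_*)$.

For $i\ge2$, these best points are therefore within $r_{i-1}+r_i$ of $z_{i-1}$, and so lie in $B_{a_i}(z_{i-1})$. For $i=1$, nothing was added. Thus no added point is ever best, the change affects no choice, and $\xi_i=z_i\in M_{r_i}$. ∎

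From now on, fix $q\in(0,1)$, put $R=\Gamma/(1+q)$, and let $0<\varepsilon<R$. Set
$$r_i=Rq^i,\qquad m=\left\lceil\frac{\ln(\varepsilon/R)}{\ln q}\right\rceil,$$
so that $m\ge1$ and $r_m\le\varepsilon$. Since $r_{i-1}+r_i=\Gamma q^{i-1}\le\Gamma$, the radii in Theorem 1, including the first, are
$$a_i=\Gamma q^{i-1}=(1+1/q)\,r_i. \tag{3}$$

The main theorem concerns the case in which a lower bound $v$ for $V$ is known in advance.

**Theorem 2.** *Assume (2). Let $0<v(r)<V(r)$ on $(0,\Gamma)$, and let $\vartheta=\inf_{0<r<\Gamma}v(r)/r>0$. Then Algorithm 1 with radii (3) and tolerances $t_i=v(r_i)$ ends in $M_\varepsilon$, and its number of evaluations satisfies*
$$N(\varepsilon)\le\nu\!\left(\frac{1+1/q}{\vartheta}\right)\left\lceil\frac{\ln(\varepsilon/R)}{\ln q}\right\rceil .$$

**Proof.** Theorem 1 gives $\xi_m\in M_\varepsilon$. By (3), each of the $m$ grids has $a_i/t_i\le(1+1/q)/\vartheta$, so (2) gives the bound. ∎

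**Comment 1.**

1. Rules satisfying (2) exist for every $p$. The ball $B_a(x)$ lies in a product of $d$ arcs of length at most $2a$. Cut each arc into $\lceil 2da/t\rceil$ equal parts, and take a point of the ball from each resulting cell that meets it. The cells have diameter at most $t$, so $\nu(s)=\lceil 2ds\rceil^d$ is admissible. For $p=\infty$, using $\lceil a/t\rceil$ parts and the centres of the cells gives $\nu(s)=\lceil s\rceil^d$.

2. The modified search is only a device of the proof, and its added points are never evaluated. The only recursive reasoning left is that two sequences generated by the same rule from the same point coincide.

3. If only the order of the cost is wanted, one can use global grids from the start. Let $p=\infty$, let $f$ be nondegenerate, and let $z_k$ be a best point of the lattice of mesh $2^{-k}$ in $X$. Lemma 1 gives $\rho(z_k,x_*)\le2^{-k}/\theta$ (this is trivial if the right side is at least $\Gamma$). Hence $z_k$ is among the at most $(6/\theta+1)^d$ lattice points within $3\cdot2^{-k}/\theta$ of $z_{k-1}$. So, when $\theta$ is known, each halving of the error bound costs a bounded number of evaluations.

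When no function $v$ is available, the search is repeated with ever finer grids. Fix $\phi,\alpha\in(0,1)$.

**Algorithm 2.** For $j=1,2,\dots$, perform the following.

*Step 1.* Run Algorithm 1 with radii (3) and tolerances $t_i=\phi\alpha^{j-1}r_i$. If $j\ge2$, supply $\eta_{j-1}$ as the previous result.

*Step 2.* Denote the final point by $\eta_j$, and the number of evaluations in this run by $N_j(\varepsilon)$.

**Theorem 3.** *Let $f$ be nondegenerate, and put*
$$J=\max\left\{1,\ \left\lfloor\frac{\ln(\theta/\phi)}{\ln\alpha}\right\rfloor+2\right\}.$$
*Then $\eta_j\in M_\varepsilon$ for all $j\ge J$. If (2) holds, then*
$$\sum_{j=1}^{J}N_j(\varepsilon)\le\left\lceil\frac{\ln(\varepsilon/R)}{\ln q}\right\rceil\sum_{j=1}^{J}\nu\!\left(\frac{1+1/q}{\phi\alpha^{j-1}}\right).$$

**Proof.** For $j\ge J$ we have $\phi\alpha^{j-1}<\theta$, so $t_i<V(r_i)$ and Theorem 1 applies. By (3), each of the $m$ grids of run $j$ has $a_i/t_i=(1+1/q)/(\phi\alpha^{j-1})$, so (2) gives the bound. ∎

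**Comment 2.**

1. The number $J$ does not depend on $\varepsilon$, so the bound is $O(|\ln\varepsilon|)$. As in [11], it bounds the time needed to enter $M_\varepsilon$. It does not provide a stopping rule when $\theta$ is unknown.

2. The condition $\varepsilon<R$ and the maximum in the definition of $J$ only ensure that $m$ and $J$ are positive. Both are left implicit in [11].

## 6. Conclusion

Under the hypotheses of Theorem 1, the search in shrinking balls selects the same points as an exhaustive search over grids in the whole torus. Its accuracy is therefore that of exhaustive search, while it pays only for the points near the current centre. For nondegenerate functions and grids satisfying (2), this gives both logarithmic estimates of [11] with their original constants.
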